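\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Short Proof of Geometric Ergodicity for\\ Directional Metropolis-Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallik and Jones stated that directional Metropolis-Hastings with step size $h$ is
$e^{\tau\|x\|}$-uniformly ergodic for $\tau<h\eta$ if its acceptance region converges
inwards. Here $\eta$ is the asymptotic inward displacement of the proposal mean. We give a
short proof that uses one tangent line inequality and one Gaussian integral. It yields their
total variation bound for every $\tau>0$, and the stronger weighted norm bound for
$\tau<2\eta$. A separate calculus argument gives the weighted bound for every $\tau$ when
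$h>2$. The whole stated range is therefore covered in both norms.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Markov chain Monte Carlo estimates expectations under a density $f$ by averaging along a
chain that leaves $f$ invariant. Error estimates for such averages are usually justified by
showing that the chain converges at a geometric rate. This paper concerns that question for
the directional Metropolis-Hastings (DMH) algorithm of \citet{MJ}.

Given a proposal density $q$, the Metropolis-Hastings chain \citep{H} moves from $X_n=x$ in
two steps.
\begin{enumerate}
\item Generate a candidate $Y\sim q(x,\cdot)$.
\item Move to $Y$ with probability $\min\{1,r(x,Y)\}$, and otherwise stay at $x$, where
\[
r(x,y)=\frac{f(y)q(y,x)}{f(x)q(x,y)} .
\]
\end{enumerate}
In DMH the candidate is normal with mean $\mu(x)=x+h\nabla\log f(x)$, and its variance along
the gradient is multiplied by $s$. The case $s=1$ is the Metropolis-adjusted Langevin
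algorithm. The main result of \citet[Theorem~2]{MJ} carries Theorem~4.1 of \citet{RT} over
to $0<s\le1$. It involves the drift function $V_\tau(x)=e^{\tau\|x\|}$ and the number
\[
\eta=\liminf_{\|x\|\to\infty}\bigl(\|x\|-\|\mu(x)\|\bigr).
\]

The work lies in bounding $Ee^{\tau\|Y\|}$. Mallik and Jones dominate $q$ by a multiple of
an isotropic density and then use $\|Y\|\le\|\mu(x)\|+\|Y-\mu(x)\|$. With
$Z\sim\mathrm N_d(0,I_d)$, the contraction factor obtained in this way is no smaller than
\[
e^{-\tau\eta}Ee^{\tau\|Z\|}\ \ge\ e^{\tau(E\|Z\|-\eta)} .
\]
So their argument cannot give the result when $\eta\le E\|Z\|$, a quantity of order
$\sqrt d$. The related theorems of \citet[Theorem~5.3]{LBBG} and \citet[Theorem~1]{RZ}
assume a lower bound on $\eta$ that depends on the dimension. For unadjusted chains,
\citet[Proposition~3]{BDMS} avoid this loss by using the Gaussian log-Sobolev inequality,
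followed by a tangent line bound for the square root.

We apply the tangent line bound \emph{before} integrating. The exponent becomes quadratic
and the integral is explicit. No comparison of densities, radial integral, truncation or
functional inequality is needed, and $d$ and $s$ drop out of the limit. The drift function
and the passage from the chain to its proposal are due to \citet{RT}.

Section~\ref{sec:kernel} describes the kernel and states the Gaussian estimate.
Section~\ref{sec:stability} gives the main theorem, Section~\ref{sec:examples} tests its
constants, and Section~\ref{sec:large} treats the weighted norm for $h>2$. The proofs are in
the appendices.

\section{The DMH Kernel}
\label{sec:kernel}
We work in the setting of Section~2 and Appendix~B of \citet{MJ}. The density $f$ is
positive on $\real^d$, the function $U=-\log f$ is continuously differentiable, $h>0$ and
$0<s\le1$. Let $g(x)$ be the unit vector along $\nabla\log f(x)$, or a fixed unit vector if
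the gradient vanishes. Then $q(x,\cdot)$ is the $\mathrm N_d(\mu(x),\Sigma(x))$ density,
where
\[
\mu(x)=x-h\nabla U(x),\qquad \Sigma(x)=I_d+(s-1)g(x)g(x)^T .
\]
The eigenvalues of $\Sigma(x)$ are $s,1,\dots,1$. Writing $\|z\|_x^2=z^T\Sigma(x)^{-1}z$, we
have
\begin{equation}\label{eq:q}
q(x,y)=(2\pi)^{-d/2}s^{-1/2}e^{-\|y-\mu(x)\|_x^2/2},\qquad
\|z\|^2\le\|z\|_x^2\le\|z\|^2/s .
\end{equation}
The introduction of \citet{MJ} also allows $tI_d$ in place of $I_d$, although their
construction and proof take $t=1$. We return to general $t$ in Section~\ref{sec:examples}.

\begin{lemma}\label{lem:gauss}
If $\|\mu(x)\|\le b$ and $0<\tau<b$, then the candidate $Y\sim q(x,\cdot)$ satisfies
\[
Ee^{\tau(\|Y\|-b)}\le(1-\tau/b)^{-d/2}\exp\Bigl\{\frac{\tau^2}{2(1-\tau/b)}\Bigr\}.
\]
The right side tends to $e^{\tau^2/2}$ as $b\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

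\section{Stability of DMH}
\label{sec:stability}
Let $P$ be the transition kernel of the chain and write
$P\varphi(x)=\int\varphi(y)P(x,dy)$. The acceptance region and the interior of $x$ are
\[
A(x)=\{y:r(x,y)\ge1\},\qquad I(x)=\{y:\|y\|\le\|x\|\}.
\]
As in \citet{RT}, $A(\cdot)$ \emph{converges inwards in $q$} if
\[
\lim_{\|x\|\to\infty}\int_{A(x)\triangle I(x)}q(x,y)\,dy=0 .
\]

Under this condition, Theorem~2 of \citet{MJ} asserts $V_\tau$-uniform ergodicity for
$\tau<h\eta$. It is understood that $\tau>0$, so that $\eta>0$. The conclusion is spelled out
in their Appendix~B: there are $R<\infty$ and $\rho<1$ such that, for all $x$ and $n\ge0$,
\begin{equation}\label{eq:tv}
\|P^n(x,\cdot)-f(\cdot)\|_{TV}\le RV_\tau(x)\rho^n .
\end{equation}
In \citet[Chapter~16]{MT} the same term refers to the stronger weighted bound
\begin{equation}\label{eq:weighted}
\sup_{|\varphi|\le V_\tau}\Bigl|P^n\varphi(x)-\int\varphi(y)f(y)\,dy\Bigr|
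\le RV_\tau(x)\rho^n .
\end{equation}
We treat both.

\begin{theorem}\label{thm:main}
Suppose that $0<\eta\le\infty$ and that $A(\cdot)$ converges inwards in $q$. Then
\eqref{eq:tv} holds for every $\tau>0$, and \eqref{eq:weighted} holds for $0<\tau<2\eta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This contains the theorem of Mallik and Jones in the form \eqref{eq:tv} for all $h$, and in
the form \eqref{eq:weighted} for $h\le2$. Theorem~\ref{thm:large} below gives
\eqref{eq:weighted} for $h>2$.

\section{Examples}
\label{sec:examples}
Consider the covariance $tI_d+(s-1)g(x)g(x)^T$, which is positive definite when $t+s>1$.
Dividing the state by $\sqrt t$ gives the kernel of Section~\ref{sec:kernel}, with $h$, $s$
and $\eta$ replaced by $h/t$, $(t+s-1)/t$ and $\eta/\sqrt t$. Hence, for any such $t$,
Theorem~\ref{thm:main} gives \eqref{eq:tv} for all $\tau>0$ and \eqref{eq:weighted} for
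$0<\tau<2\eta/t$.

For a first example let $d=s=1$, and let $U(x)-\gamma|x|$ be constant on $|x|\ge1$, where
$\gamma>0$. Then $\eta=h\gamma$, and for $x\ge1$ and $x+z\ge1$,
\[
\log r(x,x+z)=-\gamma z+\frac{(z+h\gamma)^2-(z-h\gamma)^2}{2t}=-\gamma(1-2h/t)z .
\]
The left tail is symmetric, so $A(\cdot)$ converges inwards if $h<t/2$. Now
\eqref{eq:weighted} requires $\int V_\tau f<\infty$, so it fails for
$\tau\ge\gamma=\eta/h$. Taking $t=1$ and $h$ close to $1/2$ shows that the factor $2$ in
Theorem~\ref{thm:main} cannot be replaced by a larger constant. Taking $t=5$ and $h=2$ shows
that the range $\tau<h\eta$ for \eqref{eq:weighted} would be false if $t$ were left free.

For a second example let $d=t=1$, and let $U(x)-(x^2-|x|)/h$ be constant on $|x|\ge1$. For
$x\ge1$ we have $\mu(x)=1-x$, so $\eta=1$. The candidate is $-x-z$ with
$z\sim\mathrm N(-1,s)$, and for $x+z\ge1$,
\[
\log r(x,-x-z)=-z\{(2x+z-1)/h-2/s\}.
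\]
For fixed $z$ this has the sign of $-z$ once $x$ is large, so $A(\cdot)$ converges inwards.
Thus the hypotheses can hold with finite $\eta$ for every $h$, and the case $h>2$ is not
vacuous.

\section{An Extension to Large Step Sizes}
\label{sec:large}
For $\tau\ge2\eta$ the proposal alone need not contract $V_\tau$, so a proof of
\eqref{eq:weighted} has to use the rejection of outward moves. When $h>2$, inward
convergence forces enough of these rejections.

\begin{theorem}\label{thm:large}
If $h>2$ and the hypotheses of Theorem~\ref{thm:main} hold, then \eqref{eq:weighted} holds
for every $\tau>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

This proof is longer than that of Theorem~\ref{thm:main}, and it is not needed for
\eqref{eq:tv}. It borrows two standard devices: touching a function from below by a test
function, as in the theory of viscosity solutions, and inverting a gradient by maximization,
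as in the Legendre transform. We know of no earlier proof that covers this range.

\section{Concluding Remarks}
\label{sec:conclusion}
Theorems~\ref{thm:main} and~\ref{thm:large} establish the result of \citet{MJ} for all
$0<\tau<h\eta$, in either norm. The only outside result used is Harris' ergodic theorem,
which takes the place of the general drift theorem quoted in their proof. As in
\citet{LBBG}, the proof of Theorem~\ref{thm:main} uses only the part $I(x)\setminus A(x)$ of
the symmetric difference. It also ignores the particular form of the DMH proposal. It
applies unchanged to any normal proposal whose mean is bounded on bounded sets and whose
covariance has its eigenvalues in $[s,1]$.

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}
\label{app:gauss}
Write $Y=\mu(x)+\Sigma(x)^{1/2}Z$ with $Z\sim\mathrm N_d(0,I_d)$, and put
$u=\Sigma(x)^{1/2}\mu(x)/b$. The matrix $\Sigma(x)^{1/2}$ does not increase norms, so
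$\|u\|\le1$ and
\[
\|Y\|-b\le\frac{\|Y\|^2-b^2}{2b}\le u^TZ+\frac{\|Z\|^2}{2b}.
\]
Completing the square gives
\[
E\exp\Bigl\{\tau u^TZ+\frac{\tau\|Z\|^2}{2b}\Bigr\}
=(1-\tau/b)^{-d/2}\exp\Bigl\{\frac{\tau^2\|u\|^2}{2(1-\tau/b)}\Bigr\},
\]
and the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We use Harris' theorem in the form given by \citet[Theorems~1.2 and~3.2]{HM}.

\begin{theorem}\label{thm:harris}
Let $P$ be a Markov kernel and $W\ge0$ a finite measurable function with $PW\le\lambda W+K$,
where $0<\lambda<1$ and $K<\infty$. Suppose that for every $\ell$ there is a nonzero measure
$\nu$ with $P(x,\cdot)\ge\nu$ whenever $W(x)\le\ell$. Then $P$ has a unique invariant
probability measure $\Pi$, and there are $R<\infty$ and $\rho<1$ such that
$|P^n\varphi-\int\varphi\,d\Pi|\le R\rho^n(1+W)$ for all $n\ge0$ and all measurable
$\varphi$ with $|\varphi|\le1+W$.
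\end{theorem}

For DMH the density $f$ is invariant. By \eqref{eq:q} and continuity of $f$ and $\mu$, the
density $\min\{q(x,y),f(y)q(y,x)/f(x)\}$ of accepted moves has a positive lower bound for
$x,y$ in any ball, and $PV_\tau$ is bounded on balls. So Theorem~\ref{thm:harris} gives
\eqref{eq:weighted} as soon as
\begin{equation}\label{eq:criterion}
\limsup_{\|x\|\to\infty}PW(x)/W(x)<1
\end{equation}
for a measurable $W$ lying between two positive multiples of $V_\tau$.

Start the chain at $x$, with candidate $Y$. Then $\|X_1\|\le\|Y\|$ unless a candidate in
$I(x)$ is rejected. Therefore
\[
PV_\tau(x)\le Ee^{\tau\|Y\|}+V_\tau(x)\Pr\{Y\in I(x)\setminus A(x)\},
\]
and the last probability tends to zero by inward convergence. Fix $c>0$ and apply
Lemma~\ref{lem:gauss} with $b=\|x\|-c$. This gives
\begin{equation}\label{eq:drift}
\frac{PV_\tau(x)}{V_\tau(x)}\le e^{\tau^2/2-c\tau}+o(1)
\quad\text{as $\|x\|\to\infty$ with $\|\mu(x)\|\le\|x\|-c$.}
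\end{equation}
If $0<\tau<2\eta$, choose $c\in(\tau/2,\eta)$. Then \eqref{eq:drift} applies to all large
$x$ and gives \eqref{eq:criterion} with $W=V_\tau$. This proves \eqref{eq:weighted}, and
hence \eqref{eq:tv}, for these $\tau$. Since $V_\tau$ increases with $\tau$, \eqref{eq:tv}
holds for all larger $\tau$ too. \qed

\section{Proof of Theorem~\ref{thm:large}}
\label{app:large}
Fix $c\in(0,\eta)$, and let $B(z,L)$ be the closed ball with center $z$ and radius $L$. For
large $x$ we have $\|\mu(x)\|\le\|x\|-c$, so $B(\mu(x),c)\subset I(x)$ and
$x^T\nabla U(x)>0$. It follows that $U$ is bounded below, and that
$\|\mu(y)\|\le\max\{\|y\|,C\}$ for all $y$ and some constant $C$. By \eqref{eq:q}, inward
convergence implies that for each fixed $L$,
\begin{equation}\label{eq:vol}
\vol\bigl(B(\mu(x),L)\cap(A(x)\triangle I(x))\bigr)\to0\quad\text{as }\|x\|\to\infty .
\end{equation}
Also
\begin{equation}\label{eq:r}
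\log r(x,y)=U(x)-U(y)+\tfrac12\|y-\mu(x)\|_x^2-\tfrac12\|x-\mu(y)\|_y^2 ,
\end{equation}
so that
\begin{equation}\label{eq:accept}
\|x-\mu(y)\|^2\le2\{U(x)-U(y)\}+\|y-\mu(x)\|^2/s\qquad\text{for }y\in A(x).
\end{equation}

\paragraph{Step 1: the tails are light.}
As $h>2$, there is $\epsilon\in(0,1)$ with $2\kappa+\epsilon<h$, where
$\kappa=(1+\epsilon)/(1-\epsilon)$. We claim that $hU(x)-(1+\epsilon)\|x\|^2/2$ is bounded
below.

Suppose not, and let
\[
\psi_k(a)=\int_0^a\min\{(1+\epsilon)u,\;k-\epsilon u\}\,du .
\]
The function $hU-\psi_k(\|\cdot\|)$ tends to infinity, so it has a minimizer $x=x_k$. As
$k\to\infty$, $\psi_k(a)$ increases to $(1+\epsilon)a^2/2$. So the minimum values tend to
$-\infty$, which forces $\|x\|\to\infty$.

Put $a=\|x\|$ and $m=\psi_k'(a)\le(1+\epsilon)a$. Stationarity gives $\mu(x)=(1-m/a)x$, so
$a-\|\mu(x)\|=\min\{m,2a-m\}$. For large $k$ this is at least $c$, so $m>0$, and it is also
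at least $m/\kappa$. By \eqref{eq:vol} we can choose $y\in A(x)$ with $\|y-\mu(x)\|\to0$.
Then $w=a-\|y\|$ satisfies $c-o(1)\le w\le a$ and $m\le(\kappa+o(1))w$. Moreover,
\[
\|x-\mu(y)\|\ge\min\{w,a-C\}\ge(1-C/a)w .
\]
On the other hand, $x$ is a minimizer and $\psi_k'(a-u)\le m+\epsilon u$ for $0\le u\le a$,
so
\[
h\{U(x)-U(y)\}\le\psi_k(a)-\psi_k(a-w)\le mw+\epsilon w^2/2 .
\]
Insert both bounds in \eqref{eq:accept}, divide by $w^2$ and let $k\to\infty$. The result is
$h\le2\kappa+\epsilon$, a contradiction.

\paragraph{Step 2: short steps are rare.}
Let $S=\{y:\|y-\mu(y)\|\le\|y\|/4\}$. We claim that $\vol(S\cap B(z,L))\to0$ as
$\|z\|\to\infty$, for each fixed $L$. By covering, it is enough to take $L=c$.

By Step~1, $\|x-z\|^2/2-hU(x)$ attains its maximum at some $x$. Stationarity gives
$\mu(x)=z$, so $\|x\|\to\infty$. Comparing the maximum with the values at $0$ and at an
arbitrary $y$ gives
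\[
\|x-z\|\ge\|z\|-O(1),\qquad 2\{U(x)-U(y)\}\le\|x-z\|^2/h .
\]
For $y\in A(x)\cap B(z,c)$, \eqref{eq:accept} now yields
$\|x-\mu(y)\|\le\|x-z\|/\sqrt2+O(1)$. Hence, for large $z$,
\[
\|y-\mu(y)\|\ge(1-1/\sqrt2)\|x-z\|-O(1)>\|y\|/4 .
\]
Thus $S\cap B(z,c)\subset I(x)\setminus A(x)$, and \eqref{eq:vol} proves the claim.

\paragraph{Step 3: outward moves land where the drift is strong.}
Fix $\delta\in(0,1)$ and put
\[
D=\{y:\|\mu(y)\|\le\|y\|-\|y\|^{1/2}\},\qquad
J_x=\{y\notin D:\|y\|>\|x\|+\delta\}.
\]
We claim that $P(x,J_x)\to0$ as $\|x\|\to\infty$.

Suppose instead that $P(x,J_x)\ge\beta>0$ along a sequence with $\|x\|\to\infty$. For a large
fixed $L$, the candidates with $\|y-\mu(x)\|>L$ or $\log r(x,y)<-L$ contribute at most
$\beta/2$. Since $q$ is bounded, the rest of $J_x$ has volume bounded away from zero. In
particular it is nonempty, so $\|\mu(x)\|\ge\|x\|-L$, and Step~2 lets us remove $S$. We
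obtain sets $F_x\subset J_x\setminus S$, with volumes bounded away from zero, on which
\[
\|y-\mu(x)\|\le L,\qquad\log r(x,y)\ge-L .
\]
We shall move $x$ by at most $\delta$ so that a fixed fraction of $F_x$ enters the acceptance
region. All estimates below are uniform over $y\in F_x$.

Let $\theta=h/(h-s)>1$ and $p=y+\theta(\mu(y)-y)$. Since $\mu(y)-y$ is an eigenvector of
$\Sigma(y)$ with eigenvalue $s$,
\[
v(y):=\frac{x-y}{h}-\Sigma(y)^{-1}(x-\mu(y))=\Bigl(\Sigma(y)^{-1}-\frac1hI_d\Bigr)(p-x).
\]
The last matrix is symmetric with eigenvalues at least $1/2$. Because $y\notin D\cup S$,
\begin{align*}
\|p\|^2&=(1-\theta)\|y\|^2+\theta\|\mu(y)\|^2+\theta(\theta-1)\|y-\mu(y)\|^2\\
&\ge\{1+\theta(\theta-1)/16-o(1)\}\|y\|^2 .
\end{align*}
As $\|y\|>\|x\|$, it follows that $\|v(y)\|\to\infty$. For one of the $2d$ signed coordinate
vectors, say $\omega=\omega(x)$, we have $\omega^Tv(y)\ge\|v(y)\|/\sqrt d$ on at least a
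fraction $1/(2d)$ of $F_x$. Replace $F_x$ by this subset.

Put $N=L+L^2/(2s)$, $K=L+\sqrt{2N}$ and $x_u=x+u\omega$. Let $T$ be the first
$u\in[0,\delta]$ with $\|\mu(x_u)-\mu(x)\|=K$, or $T=\delta$ if there is none. Since $\mu$ is
continuous, $F_x\subset B(\mu(x_u),K+L)$ for $u\le T$. So the function
$\Phi(u)=U(x_u)-\frac12\|x_u-\mu(y)\|_y^2$ satisfies
\[
\Phi'(u)=\omega^T\Bigl\{\frac{x_u-\mu(x_u)}{h}-\Sigma(y)^{-1}(x_u-\mu(y))\Bigr\}
=\omega^Tv(y)+O(1)\to\infty
\]
uniformly on $[0,T]$. By \eqref{eq:r},
\[
\log r(x_T,y)\ge\{\Phi(T)-\Phi(0)\}+\tfrac12\|y-\mu(x_T)\|^2-N .
\]
For large $x$ the first two terms are nonnegative. The first exceeds $N$ if $T=\delta$, and
the second is at least $(K-L)^2/2=N$ if $T<\delta$. Hence $F_x\subset A(x_T)$. But $F_x$ is
disjoint from $I(x_T)$ and lies in $B(\mu(x_T),K+L)$. This contradicts \eqref{eq:vol} at the
points $x_T$.

\paragraph{Step 4: the drift condition.}
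By Theorem~\ref{thm:main} we may assume $\tau>c$. Let $W=\delta V_\tau$ on $D$ and $W=V_\tau$
elsewhere. As $\|x\|\to\infty$ within $D$, \eqref{eq:drift} applies with an arbitrarily large
constant in place of $c$. So $PW/W\le PV_\tau/(\delta V_\tau)\to0$ there.

For $x\notin D$, the three cases $\|y\|\le\|x\|+\delta$, $y\in D$ and $y\in J_x$ give
\[
\frac{W(y)}{W(x)}\le e^{\tau\delta}\frac{V_c(y)}{V_c(x)}
+\{\delta+1_{J_x}(y)\}\frac{V_\tau(y)}{V_\tau(x)} .
\]
Integrate against $P(x,dy)$. By the Cauchy--Schwarz inequality, the indicator term
contributes at most $\{P(x,J_x)\,PV_{2\tau}(x)/V_{2\tau}(x)\}^{1/2}$. This tends to zero by
Step~3 and \eqref{eq:drift}. Applying \eqref{eq:drift} to the other two terms gives
\[
\frac{PW(x)}{W(x)}\le e^{\tau\delta-c^2/2}+\delta e^{\tau^2/2-c\tau}+o(1)
\]
as $\|x\|\to\infty$ outside $D$. For small $\delta$ this establishes \eqref{eq:criterion},
and \eqref{eq:weighted} follows. \qed

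\end{document}
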